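# Exact Complexity and Maximal Self-Adaptive Step Sizes for Split Variational Inclusion and Systems of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a split variational inclusion with maximal monotone operators and a bounded linear operator $A$, together with $N\ge1$ monotone equilibrium problems in Hilbert spaces. We assume the standard conditions on the bifunctions and that the solution set is nonempty, at distance $d$ from the starting point. For deterministic methods that evaluate the resolvents in $k$ parallel rounds, the best dimension-free bound on the squared residual is shown to be exactly $(N+1+\|A\|^2)d^2/(4k)$. We give a self-adaptive algorithm that uses neither $\|A\|$ nor $d$, converges strongly to the nearest solution, and attains this bound with at most eight additional rounds. We also extend the weak convergence theorem of Tang and Cho to longer steps and general Mann weights, assuming that the relaxation parameters of the equilibrium step stay away from $1$. The new step size threshold is sharp among rules based on the same three local quantities.

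## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and $C\subset H_1$ be nonempty, closed and convex. The *equilibrium problem* for $\phi:C\times C\to\mathbb R$ asks for $x^*\in C$ with $\phi(x^*,y)\ge0$ for all $y\in C$. Its solution set is denoted by $\mathrm{EP}(\phi)$. Minimization problems, variational inequalities and fixed point problems all have this form [1].

The *split variational inclusion problem* [3,4] extends the split feasibility problem [2]. Given maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$ and a bounded linear operator $A:H_1\to H_2$, it asks for a zero of $B_1$ that $A$ maps to a zero of $B_2$. For bifunctions $\phi_1,\dots,\phi_N$, we consider the combined problem:

$$\text{Find }x^*\in\Gamma:=\bigcap_{i=1}^N\mathrm{EP}(\phi_i)\cap B_1^{-1}(0)\cap A^{-1}\big(B_2^{-1}(0)\big).\tag{1}$$

López et al. [5] and Moudafi and Thakur [6] designed step sizes for split problems that avoid $\|A\|$. Using such steps, Tang and Cho [7] stated a weak convergence theorem and two strong convergence theorems for (1) with $N=1$, without rates. Later self-adaptive methods include inertial and hybrid variants [8,9].

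More is known for a single operator. Lieder [11] and Kim [12] found the sharp residual bound for Halpern's iteration [10], and Park and Ryu [13] proved its exact optimality. For a cocoercive operator, this method needs the cocoercivity constant. Diakonikolas [14] removed that need by a doubling search, which can overestimate the Lipschitz constant by a factor of two and adds logarithmically many evaluations. These results concern one residual, whereas in (1) each constraint has its own.

This raises two questions. How much accuracy is lost in (1) by not knowing $\|A\|$? How long may the self-adaptive steps of [7] be? Under the assumptions of Section 3, we obtain the following answers.

1. The iteration of [7] converges weakly up to an explicit step size threshold, which is never below the one in [7] (Theorem 1). The threshold is sharp (Example 1).
2. A new self-adaptive algorithm converges strongly to the nearest solution. After $k>8$ rounds, its squared residual is at most $(N+1+\|A\|^2)d^2/(4(k-8))$ (Theorem 2).
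3. For every $k$ and every value of $\|A\|$, the exact minimax value over deterministic methods that know $A$ is $(N+1+\|A\|^2)d^2/(4k)$ (Theorem 3).

The order $1/k$ for the best iterate follows from ordinary Fejér estimates. Theorems 2 and 3 determine the constant, and show that self-adaptivity costs a bounded number of rounds, whatever the data and the accuracy.

Several ideas are borrowed. Lemma 5(a) is the known potential argument for Halpern's iteration [11,13,14]. The ratio $\tau$ below appears in the adaptive anchoring rules of [15,16]. The lower bound combines a shift operator, as in [13], with the resisting oracle technique [17].

Section 2 collects preliminaries, and Section 3 contains the algorithms and main theorems. Section 4 gives an application, and Section 5 gives examples on sharpness.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_\Gamma$ for the metric projection onto $\Gamma$.

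**Definition 1.** A mapping $T$ on a Hilbert space is *firmly nonexpansive* if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$.

**Remark 1** (see [18]). If $T$ is firmly nonexpansive, then so is $I-T$, and

$$\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2\qquad(z\in \mathrm{Fix}(T)).\tag{2}$$

For $\lambda>0$, the everywhere defined firmly nonexpansive mappings are exactly the resolvents $J_\lambda^B=(I+\lambda B)^{-1}$ of maximal monotone operators $B$. Moreover, $\mathrm{Fix}(J_\lambda^B)=B^{-1}(0)$.

We use the standard conditions on $\phi:C\times C\to\mathbb R$, for all $x,y,z\in C$:

- **(A1)** $\phi(x,x)=0$;
- **(A2)** $\phi(x,y)+\phi(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- **(A4)** $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [1,19]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H_1$ there is a unique $z=T_r^\phi x\in C$ with $\phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^\phi$ is firmly nonexpansive, and $\mathrm{Fix}(T_r^\phi)=\mathrm{EP}(\phi)$ is closed and convex.*

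**Lemma 2** (see [18]). *If $T$ is a nonexpansive mapping on a Hilbert space, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 3** (see [20]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-a_n)s_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

## 3. The Main Results

Throughout, each $\phi_i$ satisfies (A1)–(A4) on a nonempty closed convex set $C_i\subset H_1$. The operators $B_1,B_2$ are maximal monotone, $A$ is bounded and linear, and $\Gamma\ne\emptyset$. Fix $r,\lambda>0$ and write $T_i=T_r^{\phi_i}$, $J_1=J_\lambda^{B_1}$ and $J_2=J_\lambda^{B_2}$. As in [7], put

$$F=A^*(I-J_2)A,\quad G=I-J_1,\quad f(x)=\tfrac12\|(I-J_2)Ax\|^2,\quad g(x)=\tfrac12\|Gx\|^2 .$$

Define the *residual* $R\ge0$ and the operator $\Phi$ by

$$R(x)^2=\sum_{i=1}^N\|x-T_ix\|^2+\|x-J_1x\|^2+\|Ax-J_2Ax\|^2,\qquad \Phi=\sum_{i=1}^N(I-T_i)+G+F.$$

Thus $\Gamma=\{x:R(x)=0\}$. The constants

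$$L=N+1+\|A\|^2,\qquad \mu=1/L$$

are not used by Algorithms 1 and 2.

A *round* is one evaluation of each of $T_1,\dots,T_N,J_1,J_2$, at points chosen before the round starts. One value of $\Phi$ costs one round, one product with $A$ and one with $A^*$.

### 3.1. Iterative Algorithms

For $Fy\ne0$, let

$$\gamma^*(y)=\frac{2f(y)+\sqrt{4f(y)^2+\|Fy\|^2\|Gy\|^2}}{\|Fy\|^2}.$$

This is the positive root of $\gamma^2\|Fy\|^2=4\gamma f(y)+\|Gy\|^2$. For $N=1$, the first algorithm is Algorithm 1 of [7] with a wider range of parameters.

**Algorithm 1.** *Choose $x_0\in H_1$ and $\alpha_n,\beta_n\in[0,1]$.*

**Iterative Step:** *Compute*

$$y_n=\beta_nx_n+\frac{1-\beta_n}{N}\sum_{i=1}^NT_ix_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_1(y_n-\gamma_nFy_n),$$

*where $0<\gamma_n<\gamma^*(y_n)$ if $Fy_n\neq0$. If $Fy_n=0$, the value of $\gamma_n$ is irrelevant.*

For the second algorithm, fix an anchor $u\in H_1$, let $d=\|u-P_\Gamma u\|$, and put

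$$\tau(x)=\frac{\langle\Phi x,u-x\rangle}{\|\Phi x\|^2},\qquad\text{with }\tau(x)=+\infty\text{ if }\Phi x=0 .$$

**Algorithm 2.** *If $\Phi u=0$, stop: $u$ is a solution. Otherwise set*

$$\gamma_0=\frac{\|\Phi u\|^2}{2\big((N+1)\|\Phi u\|^2+\|A\Phi u\|^2\big)},\quad x_1=u-\gamma_0\Phi u,\quad t_1=\min\{\gamma_0,\tau(x_1)\},\quad \nu_1=\tfrac12 .$$

**Trial Step:** *Put $\gamma_n=t_n/(\nu_n+1)$ if $\nu_n<50$, and $\gamma_n=t_n/\nu_n$ otherwise. Compute*

$$m_n=1+\frac{t_n}{\gamma_n},\qquad y_n=\frac{u+m_n(x_n-2\gamma_n\Phi x_n)}{m_n+1}.$$

**Selection Step:**

- *(S1) If $\nu_n<50$, set $w_n=y_n$ and $\nu_{n+1}=\nu_n+\nu_n/(\nu_n+1)$.*
- *(S2) If $\nu_n\ge50$, and either $\tau(y_n)\ge t_n+\gamma_n$ or $\|\Phi y_n-\Phi x_n\|\le\|\Phi y_n\|$, set $w_n=y_n$ and $\nu_{n+1}=\nu_n+1$.*
- *(S3) Otherwise set $w_n=(x_n+y_n)/2$ and $\nu_{n+1}=\nu_n+2$.*

**Update Step:** *If $\tau(w_n)\ge t_n$, set $x_{n+1}=w_n$ and $t_{n+1}=\min\{\tau(w_n),\,t_n\nu_{n+1}/\nu_n\}$. Otherwise make a* null step*: $x_{n+1}=x_n$ and $t_{n+1}=t_n$. Increase $n$ and return to the Trial Step.*

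The initialization costs two rounds. An iteration costs one round in cases (S1) and (S2), and two rounds in case (S3).

### 3.2. Weak Convergence Analysis for Algorithm 1

The first lemma serves both algorithms.

**Lemma 4.** *Let $x,y\in H_1$ and $z\in\Gamma$.*

*(a) $\mu\|\Phi x-\Phi y\|^2\le\langle\Phi x-\Phi y,x-y\rangle\le(N+1)\|x-y\|^2+\|A(x-y)\|^2$.*

*(b) $R(x)^2\le\langle\Phi x,x-z\rangle$ and $2f(x)\le\langle Fx,x-z\rangle$.*

*(c) $R$ is $\sqrt L$-Lipschitz. If $R(x_n)\to0$, every weak cluster point of $\{x_n\}$ lies in $\Gamma$.*

*(d) If $\tau(x)\ge t>0$, then $\|\Phi x\|\le d/t$ and $R(x)^2\le d^2/(4t)$.*

*(e) $\|Gy\|^2\le\|Gx\|^2+\|y-J_1x\|^2$.*

**Proof.** Let $Kx=(x,\dots,x,Ax)\in H_1^{N+1}\times H_2$. Let $S$ act on this product space componentwise by $I-T_1,\dots,I-T_N,I-J_1,I-J_2$. Then $S$ is firmly nonexpansive, $\|K\|^2\le L$, $\Phi=K^*SK$ and $R(x)=\|SKx\|$. Hence

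$$\|SKx-SKy\|^2\le\langle\Phi x-\Phi y,x-y\rangle\le\|K(x-y)\|^2 .$$

This gives (a) and the first part of (b). The second part of (b) follows in the same way from the last component. Part (c) follows from the nonexpansiveness of $S$, the weak continuity of $K$, and Lemma 2 applied to $I-S$.

For (d), take $z=P_\Gamma u$ in (b):

$$0\le R(x)^2\le\langle\Phi x,u-z\rangle-\langle\Phi x,u-x\rangle\le d\|\Phi x\|-t\|\Phi x\|^2\le \frac{d^2}{4t}.$$

For (e), put $p=Gy$, $q=Gx$ and $e=y-J_1x$. Then $J_1y-J_1x=e-p$, and firm nonexpansiveness gives $\langle p-q,e-p\rangle\ge0$. Therefore

$$2\|p\|^2\le2\langle p,q+e\rangle-2\langle q,e\rangle\le\|p\|^2+\|q\|^2+\|e\|^2.\qquad\square$$

**Theorem 1.** *Suppose that $\sum(1-\alpha_n)=\infty$. Suppose also that, for some $\varepsilon\in(0,1)$, we have $\beta_n\le1-\varepsilon$ for all $n$ and*

$$\varepsilon\le\gamma_n\le(1-\varepsilon)\gamma^*(y_n)\quad\text{whenever }Fy_n\neq0 .$$

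*Then the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $\Gamma$.*

**Proof.** Put $\kappa=1-\varepsilon$, and take $\gamma_n=\varepsilon$ when $Fy_n=0$. By the definition of $\gamma^*$,

$$\gamma_n^2\|Fy_n\|^2\le4\kappa\gamma_nf(y_n)+\kappa^2\|Gy_n\|^2.\tag{3}$$

**Step 1.** We construct a convex Lyapunov function. Fix $\sigma\in(\kappa,1)$ and, for $z\in\Gamma$, set

$$Q(x)=\sup_{y\in H_1}\big\{\kappa\|Gy\|^2-\sigma\|y-x\|^2\big\},\qquad V_z(x)=\|x-z\|^2+Q(x).$$

Since $G$ is nonexpansive and $\kappa<\sigma$, we have $0\le Q<\infty$. Since $\sigma<1$, the function $V_z$ is a supremum of convex functions of $x$, so it is convex. By Lemma 4(e),

$$Q(J_1w)\le\kappa\|w-J_1w\|^2\qquad(w\in H_1).\tag{4}$$

**Step 2.** We show that $V_z(x_n)$ is nonincreasing. Write

$$w_n=y_n-\gamma_nFy_n,\qquad v_n=J_1w_n,\qquad E_n=\frac{1-\beta_n}{N}\sum_{i=1}^N\|x_n-T_ix_n\|^2 .$$

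By (2) and convexity, $\|y_n-z\|^2\le\|x_n-z\|^2-E_n$ and $\|y_n-x_n\|^2\le E_n$. We also have

$$\begin{aligned}
V_z(v_n)&\le\|w_n-z\|^2-(1-\kappa)\|w_n-v_n\|^2&&\text{by (2) and (4)},\\
\|w_n-z\|^2&\le\|y_n-z\|^2-4(1-\kappa)\gamma_nf(y_n)+\kappa^2\|Gy_n\|^2&&\text{by Lemma 4(b) and (3)},\\
\kappa\|Gy_n\|^2&\le Q(x_n)+\sigma E_n&&\text{by the definition of }Q.
\end{aligned}$$

Adding these estimates gives $V_z(v_n)\le V_z(x_n)-D_n$, where

$$D_n=(1-\sigma)E_n+(1-\kappa)\big(4\gamma_nf(y_n)+\kappa\|Gy_n\|^2+\|w_n-v_n\|^2\big).$$

By convexity, $V_z(x_{n+1})\le V_z(x_n)-(1-\alpha_n)D_n$. Hence $\{x_n\}$ is bounded, $V_z(x_n)$ converges, and $\sum(1-\alpha_n)D_n<\infty$.

**Step 3.** We show that $R(x_n)\to0$. By (3), each of $\|y_n-x_n\|$, $\|w_n-y_n\|$ and $\|v_n-w_n\|$ is at most a constant times $\sqrt{D_n}$. Since $\gamma_n\ge\varepsilon$ and $1-\beta_n\ge\varepsilon$, the same holds for $\|x_n-T_ix_n\|$, $\|Gy_n\|$ and $\|(I-J_2)Ay_n\|$. By Lipschitz continuity, there is a constant $c$ with

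$$\|v_n-x_n\|+R(x_n)\le c\sqrt{D_n}.$$

As $x_{n+1}-x_n=(1-\alpha_n)(v_n-x_n)$, Lemma 4(c) yields a constant $c'$ with

$$|R(x_{n+1})^2-R(x_n)^2|\le c'(1-\alpha_n)D_n .$$

So $R(x_n)$ converges. Its limit is $0$, because $\sum(1-\alpha_n)R(x_n)^2<\infty$ while $\sum(1-\alpha_n)=\infty$.

**Step 4.** By Lemma 4(c), all weak cluster points lie in $\Gamma$. Let $z,z'$ be two of them. Then

$$V_z(x_n)-V_{z'}(x_n)=2\langle x_n,z'-z\rangle+\|z\|^2-\|z'\|^2$$

converges. Thus $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, and $z=z'$. $\square$

**Remark 2.** The step size of [7] is $\gamma_n=(\rho_n/4)\bar\gamma$, where $\rho_n$ stays in a compact subset of $(0,4)$ and

$$\bar\gamma=\frac{4(f+g)}{\|F\|^2+\|G\|^2}\quad\text{at }y_n.$$

When $Fy_n\ne0$, we have $\bar\gamma\ge2/\max\{1,\|A\|^2\}$ and

$$\bar\gamma^2\|F\|^2=4\bar\gamma f+\|G\|^2-(\bar\gamma-1)^2\|G\|^2 ,$$

so $\bar\gamma\le\gamma^*(y_n)$. Theorem 1 therefore covers these steps, without the conditions $\alpha_n\to0$, $\sum|\alpha_n-\alpha_{n-1}|<\infty$ and $\sum|\beta_n-\beta_{n-1}|<\infty$. It also covers the longer steps $(\rho_n/4)\gamma^*(y_n)$.

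Two differences from [7] should be noted. First, some restriction on $1-\beta_n$ is needed, although none is stated there (Example 2). Second, inequality (48) of [7] gives descent only when $\rho_n\le4f/(f+g)$, a restriction of the type imposed in [6]. The function $V_z$ removes it.

### 3.3. Strong Convergence Analysis for Algorithm 2

By Lemma 4(d), the aim is to gain $\mu$ per round in a lower bound for $\tau$, although $\mu$ is unknown. Part (c) of the next lemma shows that when a slightly too long step fails, its midpoint gains enough to pay for both rounds.

**Lemma 5.** *Let $\gamma>0$, $m\ge1$ and $\tau(x)\ge(m-1)\gamma$. Put*

$$y=\frac{u+m(x-2\gamma\Phi x)}{m+1}.$$

*(a) If $\gamma\le\mu$, then $\tau(y)\ge m\gamma$.*

*(b) If $\gamma\ge\mu$ and $\|\Phi y-\Phi x\|\le\|\Phi y\|$, then $\tau(y)\ge m\mu$.*

*(c) If $m\ge51$, $\mu\le\gamma\le\frac{26}{25}\mu$, $\tau(y)<m\gamma$ and $\|\Phi y-\Phi x\|>\|\Phi y\|$, then $\tau\big(\frac{x+y}2\big)\ge(m+1)\mu$.*

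**Proof.** Put $p=\Phi x$ and $v=y-x$. Then $(m+1)v=u-x-2m\gamma p$, so the hypothesis on $\tau(x)$ gives $\langle p,v\rangle\ge-\gamma\|p\|^2$.

For $\theta\in(0,1]$, let $y_\theta=x+\theta v$ and $h=\Phi y_\theta$. We have

$$u-y_\theta=(m+1-\theta)v+2m\gamma p,\qquad 2\langle h,p\rangle=\|h\|^2+\|p\|^2-\|h-p\|^2 .$$

Consequently,

$$\langle h,u-y_\theta\rangle\ge m\gamma\|h\|^2+(m+1-\theta)\langle h-p,v\rangle-m\gamma\|h-p\|^2-(1-\theta)\gamma\|p\|^2.\tag{5}$$

Let $q=\Phi y$ and $\Delta=q-p$. Taking $\theta=1$ and using Lemma 4(a), we get

$$\langle q,u-y\rangle\ge m\gamma\|q\|^2+m\big(\langle\Delta,v\rangle-\gamma\|\Delta\|^2\big)\ge m\gamma\|q\|^2-m(\gamma-\mu)\|\Delta\|^2.\tag{6}$$

This proves (a) and (b).

For (c), take $\theta=\frac12$. Since $\tau(y)<m\gamma$, the first inequality in (6) forces $\langle\Delta,v\rangle<\gamma\|\Delta\|^2$. Lemma 4(a), applied to the two halves of the segment $[x,y]$, gives

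$$\langle h-p,v\rangle\ge2\mu\|h-p\|^2,\qquad\langle q-h,v\rangle\ge2\mu\|q-h\|^2.\tag{7}$$

Put $e=h-\frac12(p+q)$. Adding the inequalities (7) and using the parallelogram law,

$$\mu\big(\|\Delta\|^2+4\|e\|^2\big)\le\langle\Delta,v\rangle<\tfrac{26}{25}\mu\|\Delta\|^2 .$$

Hence $\|e\|\le\frac1{10}\|\Delta\|$. Now $h-p=\frac12\Delta+e$, $h=q-\frac12\Delta+e$, $p=q-\Delta$ and $\|q\|<\|\Delta\|$. It follows that

$$\|h-p\|\ge\tfrac25\|\Delta\|,\qquad\|h\|\le\tfrac85\|\Delta\|,\qquad\|p\|\le2\|\Delta\| .$$

Also $(2m+1)\mu-m\gamma\ge(\frac{24}{25}m+1)\mu\ge49\mu$. By (5), (7) and $\gamma\ge\mu$,

$$\begin{aligned}
\langle h,u-y_{1/2}\rangle-(m+1)\mu\|h\|^2&\ge49\mu\|h-p\|^2-\mu\|h\|^2-\tfrac\gamma2\|p\|^2\\
&\ge\frac{196-64-52}{25}\,\mu\|\Delta\|^2\ge0 .\qquad\square
\end{aligned}$$

**Theorem 2.** *Let $u\notin\Gamma$ and let $\{x_n\}$ be generated by Algorithm 2.*

*(a) For every $k>8$, the latest iterate $\hat x_k$ available after $k$ rounds satisfies*

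$$R(\hat x_k)^2\le\frac{(N+1+\|A\|^2)\,d^2}{4(k-8)} .$$

*(b) The sequence $\{x_n\}$ converges strongly to $P_\Gamma u$, and $kR(\hat x_k)^2\to0$. In particular, $u=0$ yields the minimum-norm solution.*

**Proof.** By Lemma 4(b), $\Phi u\ne0$.

**Step 1.** We show by induction that

$$\tau(x_n)\ge t_n\ge\mu\nu_n\qquad(n\ge1).\tag{8}$$

Let $p=\Phi u$ and $q=\Phi x_1$. We have $\gamma_0\ge\mu/2$. The upper bound in Lemma 4(a) and the choice of $\gamma_0$ give $\langle p-q,p\rangle\le\frac12\|p\|^2$, which is equivalent to $\|q-p\|\le\|q\|$. Lemma 5(a),(b) with $x=u$ and $m=1$ now give $\tau(x_1)\ge\min\{\gamma_0,\mu\}\ge\mu/2$. So (8) holds for $n=1$.

Assume (8) for $n$. In both branches of the Update Step,

$$\tau(x_{n+1})\ge t_{n+1}=\min\big\{\max\{t_n,\tau(w_n)\},\ t_n\nu_{n+1}/\nu_n\big\}.\tag{9}$$

Since $t_n\nu_{n+1}/\nu_n\ge\mu\nu_{n+1}$, it suffices to prove $\tau(w_n)\ge\mu\nu_{n+1}$ under the assumption $t_n<\mu\nu_{n+1}$. Lemma 5 applies to $x_n,\gamma_n,m_n$, because $(m_n-1)\gamma_n=t_n$.

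*Case (S1).* Here $\nu_{n+1}<\nu_n+1$, so $\gamma_n<\mu$. By Lemma 5(a),

$$\tau(w_n)\ge t_n+\gamma_n=t_n\nu_{n+1}/\nu_n\ge\mu\nu_{n+1}.$$

*Case (S2).* Here $\gamma_n\ge\mu$ and $m_n=\nu_{n+1}$. If the first test holds, then $\tau(w_n)\ge m_n\gamma_n\ge\mu\nu_{n+1}$. If the second holds, Lemma 5(b) gives the same bound.

*Case (S3).* Here $m_n=\nu_n+1\ge51$ and $\mu\le\gamma_n<\mu(1+2/\nu_n)\le\frac{26}{25}\mu$. Both tests have failed, so Lemma 5(c) gives $\tau(w_n)\ge(\nu_n+2)\mu=\mu\nu_{n+1}$.

**Step 2.** We count the rounds. Let $k_n$ be the number used up to the computation of $x_n$ and $t_n$. Then $k_1-\nu_1=\frac32$, and $k_n-\nu_n$ does not change in cases (S2) and (S3).

In case (S1), it increases by $s_n=1/(\nu_n+1)$, while $\nu_{n+1}=(1+s_n)\nu_n\ge\nu_n+\frac13$. So (S1) occurs only in a finite initial phase, which ends with $\nu_n<51$. During that phase,

$$s_n\le\ln\frac{\nu_{n+1}}{\nu_n}+\frac{s_n^2}2,\qquad s_n^2\le\frac1{\nu_n(\nu_n+2)}=\frac1{\nu_n}-\frac1{\nu_{n+1}} .$$

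Sum these estimates, using $s_1=\frac23$, $\nu_2=\frac56$, and the second estimate for $n\ge2$. For every $n$, we obtain

$$k_n-\nu_n\le\tfrac32+\ln102+\tfrac12\big(\tfrac49+\tfrac65\big)<7 .$$

If $\hat x_k=x_n$, then $k_n\ge k-1$, so $\nu_n\ge k-8$. Part (a) follows from (8) and Lemma 4(d).

**Step 3.** We show that null steps are rare. From now on, consider only $n$ with $\nu_n\ge50$. By (8) and (9), the ratio $t_n/\nu_n$ is nonincreasing and at least $\mu$. A null step multiplies it by $\nu_n/\nu_{n+1}$, and $\ln(\nu_{n+1}/\nu_n)\ge1/(\nu_n+2)$. So the sum of $1/(\nu_n+2)$ over null steps is finite. The sum over all steps is infinite, since $\nu_n\le2n$.

Put $a_n=0$ for a null step. For the other steps, put $a_n=1/(\nu_n+2)$ in case (S2), and half this value in case (S3). Then $a_n\to0$, $\sum a_n=\infty$, and

$$x_{n+1}=(1-a_n)x_n+a_n(u-2m_n\gamma_n\Phi x_n).$$

**Step 4.** Let $z=P_\Gamma u$. Since $m_n\gamma_n\le2t_n$, Lemma 4(d) gives $\|u-z-2m_n\gamma_n\Phi x_n\|\le5d$. Hence $\{x_n\}$ is bounded. Expanding the square and using $\langle\Phi x_n,x_n-z\rangle\ge0$, we obtain

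$$\|x_{n+1}-z\|^2\le(1-a_n)\|x_n-z\|^2+a_n\big[2(1-a_n)\langle x_n-z,u-z\rangle+25a_nd^2\big].$$

By (a) and Lemma 4(c), all weak cluster points lie in $\Gamma$. The characterization of the projection then gives $\limsup\langle x_n-z,u-z\rangle\le0$, and Lemma 3 yields $x_n\to z$.

Finally, (8) and Lemma 4(b),(d) give $\nu_nR(x_n)^2\le Ld\|x_n-z\|\to0$. With Step 2, this proves (b). $\square$

### 3.4. Optimality of Algorithm 2

A *deterministic $k$-round method* may know $A,d,u,r,\lambda$ and perform arbitrary computations, but it accesses $\phi_i,B_1,B_2$ only through $k$ rounds. The query points may differ from one resolvent to another. They, and the output, are arbitrary functions of the answers from earlier rounds.

**Theorem 3.** *Let $N,k\ge1$, $a\ge0$ and $d>0$. Take $H_1=\ell^2$, $H_2=\ell^2\times\ell^2$, $C_i=H_1$, $u=0$ and $Ax=\frac a{\sqrt2}(x,x)$, so that $\|A\|=a$. For every deterministic $k$-round method there is an instance of (1) with $\Gamma=\{z\}$ and $\|z\|=d$ on which the output $x$ satisfies*

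$$R(x)^2\ge\frac{(N+1+a^2)\,d^2}{4k}.$$

*Conversely, there is a $k$-round method using $\|A\|$ that guarantees $R(x)^2\le Ld^2/(4k)$ on every consistent instance in any pair of Hilbert spaces.*

**Proof.** For the converse, take Halpern's iteration

$$x_0=u,\qquad x_{n+1}=\frac{u+(n+1)(x_n-2\mu\Phi x_n)}{n+2}.$$

By Lemma 5(a) and induction, $\tau(x_k)\ge k\mu$. Now apply Lemma 4(d). We prove the lower bound in three steps.

**Step 1.** We define the instances. Fix a plane $\Pi\subset\ell^2$ through the origin and unit vectors $b_1,\dots,b_{N+1}\in\Pi$ with sum zero. Let $e_0,\dots,e_k\in\Pi^\perp$ be orthonormal; they are chosen in Step 2. Put

$$\eta=\frac d{\sqrt{k+1}},\qquad z=\eta\sum_{j=0}^ke_j,\qquad \omega=\sqrt{1-k^{-2}} .$$

For a unit vector $b\in\Pi$, let $U_b$ be the linear operator that vanishes on $\{e_0,\dots,e_k\}^\perp$ and satisfies

$$U_be_j=e_{j+1}\quad(j<k),\qquad U_be_k=-\tfrac1ke_0+\omega b .$$

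These images are orthonormal, so $\|U_b\|=1$.

Suppose $v=\pm U_bv$, and write $v_j=\langle v,e_j\rangle$. Then $v_{j+1}=\pm v_j$ and $v_0=\mp v_k/k$. For either sign and every $k\ge1$, this forces all $v_j=0$, and hence $v=0$. As $U_b$ has finite rank, $I\pm U_b$ are invertible.

The operator $M_b=(I-U_b)(I+U_b)^{-1}$ is therefore bounded and injective. It is monotone, because $\langle(I-U_b)w,(I+U_b)w\rangle=\|w\|^2-\|U_bw\|^2\ge0$. Moreover, $(I+M_b)^{-1}=\frac12(I+U_b)$. With $c=a/\sqrt2$, define

$$\phi_i(x,y)=\tfrac1r\langle M_{b_i}(x-z),y-x\rangle,\qquad B_1x=\tfrac1\lambda M_{b_{N+1}}(x-z),$$

$$B_2(y,y')=\tfrac1\lambda\big(M_{b_1}(y-cz),\,M_{-b_1}(y'-cz)\big).$$

The standing assumptions hold, and $\Gamma=\{z\}$. The resolvents are given by

$$x-T_ix=\tfrac12(I-U_{b_i})(x-z),\qquad x-J_1x=\tfrac12(I-U_{b_{N+1}})(x-z),$$

$$(I-J_2)(y,y')=\tfrac12\big((I-U_{b_1})(y-cz),\,(I-U_{-b_1})(y'-cz)\big).$$

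**Step 2.** We choose the vectors $e_j$. Count the two components of a query to $J_2$ as two query vectors. Once the queries of round $j$ are fixed, choose a unit vector $e_{j-1}$ orthogonal to $\Pi$, to $e_0,\dots,e_{j-2}$ and to all query vectors so far. After round $k$, choose $e_k$ in the same way, orthogonal also to the output $x$.

A query vector $y$ of round $j$ is then orthogonal to $e_{j-1},\dots,e_k$. Hence

$$U_by=\sum_{i=0}^{j-2}\langle y,e_i\rangle e_{i+1},\qquad\text{and also}\qquad (I-U_b)z=\eta\big((1+\tfrac1k)e_0-\omega b\big).$$

So the answers in round $j$ depend only on vectors already chosen. The recursion is thus well defined, and it describes the run of the method on the final instance.

**Step 3.** We estimate the residual. Let $v=x-z$, so that $v_k=-\eta$. Then $(I-U_b)v=w+\eta\omega b$, where

$$w=v-\sum_{j<k}v_je_{j+1}+\frac{v_k}ke_0$$

does not depend on $b$. Since $\langle w,\sum_je_j\rangle=(1+\frac1k)v_k$, the Cauchy–Schwarz inequality gives $\|w\|^2\ge\eta^2(k+1)/k^2$.

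In $R(x)^2$ the cross terms cancel, because $\sum_ib_i=0$ and $b_1+(-b_1)=0$. Therefore

$$R(x)^2=\frac L4\big(\|w\|^2+\eta^2\omega^2\big)\ge\frac{L\eta^2}4\Big(\frac{k+1}{k^2}+1-\frac1{k^2}\Big)=\frac{Ld^2}{4k}.\qquad\square$$

Theorems 2 and 3 give the following.

**Corollary 1.** *Let $0<\delta<\sqrt L\,d/2$. The least number of rounds with which a deterministic method can guarantee $R(x)\le\delta$, over all Hilbert spaces and all consistent instances with the given $N$, $\|A\|$ and $d$, is exactly*

$$\Big\lceil\frac{(N+1+\|A\|^2)\,d^2}{4\delta^2}\Big\rceil .$$

*Algorithm 2 needs at most eight more rounds, without using $\|A\|$, $d$ or $\delta$.*

**Remark 3.** The exact constant refers to parallel rounds. For methods that call the resolvents one after another, the same proof with $\phi_i=0$, $B_1=0$ and $a>0$ gives $R(x)^2\ge\|A\|^2d^2/(4k)$, where $k$ counts only the calls to $J_2$.

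## 4. Application to Fixed Points and Split Convex Optimization Problems

Let $C\subset H_1$ be nonempty, closed and convex. A mapping $T:C\to C$ is *pseudo-contractive* if $I-T$ is monotone.

**Theorem 4.** *Let $T:C\to C$ be continuous and pseudo-contractive. Let $h$ and $l$ be proper, convex and lower semicontinuous functions on $H_1$ and $H_2$, respectively. Suppose that*

$$\Gamma=\{x\in \mathrm{Fix}(T):\ x\in\operatorname{argmin}h,\ Ax\in\operatorname{argmin}l\}\ne\emptyset .$$

*Then Theorems 1 and 2 hold for this set, with $N=1$, $\phi_1(x,y)=\langle x-Tx,y-x\rangle$, $J_1=\operatorname{prox}_{\lambda h}$ and $J_2=\operatorname{prox}_{\lambda l}$.*

**Proof.** The operators $\partial h$ and $\partial l$ are maximal monotone [18], and $\phi_1$ satisfies (A1)–(A4). Clearly $\mathrm{Fix}(T)\subset\mathrm{EP}(\phi_1)$. Taking $y=Tx$ gives the reverse inclusion. $\square$

We do not claim the lower bound of Theorem 3 for this subclass.

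## 5. Examples

**Example 1** (the threshold $\gamma^*$ is sharp). Let $f_0,a,b,\gamma>0$ satisfy

$$\Delta:=\gamma^2a^2-4\gamma f_0>b^2 .$$

This says that $\gamma$ exceeds $\gamma^*$ at the triple $(f,\|F\|,\|G\|)=(f_0,a,b)$. Take $H_1=H_2=\mathbb C\cong\mathbb R^2$, $\phi_i=0$ on $\mathbb C$, and $A=(a/\sqrt{2f_0})I$. For large $\varrho$, choose $s,j\in\mathbb C$ with

$$|s|=\frac{2f_0}{a\varrho},\qquad\operatorname{Re}s=|s|^2,\qquad|j|^2=\frac{\varrho^2}{\varrho^2+\Delta},\qquad|1-j|=\frac b\varrho .$$

Such numbers exist because $|s|\le1$ and $1-|j|=O(\varrho^{-2})$. We have $|s|^2+|1-s|^2=1$. Since $\Delta>b^2$, we also have $|j|^2+|1-j|^2\le1$ for large $\varrho$. So $J_1y=jy$ and $J_2y=(1-s)y$ are firmly nonexpansive, hence resolvents of maximal monotone operators, and $\Gamma=\{0\}$.

For $|y|=\varrho$, we have $f(y)=f_0$, $|Fy|=a$, $|Gy|=b$ and $\langle Fy,y\rangle=2f_0$. Thus

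$$|J_1(y-\gamma Fy)|^2=|j|^2(\varrho^2+\Delta)=\varrho^2 .$$

With $|x_0|=\varrho$, $\alpha_n=0$ and $\gamma_n=\gamma$, the iterates stay on this circle and always see the same triple. Hence a step size rule depending only on $(f,\|F\|,\|G\|)$ fails on some planar linear problem as soon as it exceeds $\gamma^*$ at a single positive triple.

**Example 2** (the weights). Let $H_1=H_2=\mathbb R$, $N=1$, $C_1=\{0\}$, $\phi_1=0$, $A=I$ and $B_1=B_2=0$. Then $\Gamma=\{0\}$, and Algorithm 1 reads

$$x_{n+1}=\big(1-(1-\alpha_n)(1-\beta_n)\big)x_n .$$

If $x_0\ne0$, $\alpha_n,\beta_n\in(0,1)$ and $\sum(1-\alpha_n)(1-\beta_n)<\infty$, the limit is not $0$. So the condition $\sum(1-\alpha_n)=\infty$ cannot be dropped. The choice $\alpha_n=1/(n+2)$, $\beta_n=1-2^{-n-1}$ shows that Theorem 1 of [7] also needs a restriction on $1-\beta_n$.

## 6. Conclusions

For consistent instances of (1), the worst-case number of parallel resolvent rounds needed by deterministic methods is given exactly by Corollary 1. A self-adaptive algorithm comes within eight rounds of this number and converges strongly to the nearest solution. For the iteration of Tang and Cho, a convex Lyapunov function yields weak convergence for steps bounded away from zero and below a fixed fraction of the sharp threshold $\gamma^*$, under the weight conditions of Theorem 1.

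We do not know whether the eight extra rounds can be removed entirely, or what the exact constant is when individual resolvent calls are counted.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
3. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
4. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
5. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
6. Moudafi, A.; Thakur, B.S. Solving proximal split feasibility problems without prior knowledge of operator norms. *Optim. Lett.* **2014**, *8*, 2099–2110.
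7. Tang, Y.; Cho, Y.J. Convergence theorems for common solutions of split variational inclusion and systems of equilibrium problems. *Mathematics* **2019**, *7*, 255.
8. Jolaoso, L.O.; Mebawondu, A.A.; Mewomo, O.T. Inertial Mann–Krasnoselskii algorithm with self adaptive stepsize for split variational inclusion problem and paramonotone equilibria. *Math. Model. Anal.* **2022**, *27*, 179–198.
9. Zhou, Z.; Tan, B.; Li, S. Several self-adaptive inertial projection algorithms for solving split variational inclusion problems. arXiv:2011.07937.
10. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
11. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
12. Kim, D. Accelerated proximal point method for maximally monotone operators. *Math. Program.* **2021**, *190*, 57–87.
13. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML*, 2022.
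14. Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In *Proceedings of COLT*, 2020; arXiv:2002.08872.
15. Suh, J.J.; Park, J.; Ryu, E.K. Continuous-time analysis of anchor acceleration. In *Proceedings of NeurIPS*, 2023.
16. He, S.; Xu, H.K.; Dong, Q.L.; Mei, N. Convergence analysis of the Halpern iteration with adaptive anchoring parameters. arXiv:2505.10807.
17. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complexity* **1992**, *8*, 153–175.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, 2017.
19. Combettes, P.L.; Hirstoaga, S.A. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **2005**, *6*, 117–136.
20. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
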